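# Preconditioned ADMM with a Linearly Growing Penalty Converges on Every Solvable Semialgebraic Convex Program

Claude

*Autonomous unpublished manuscript*

We determine the nondecreasing penalty sequences $\{\beta_k\}$ for which the primal iterates of the preconditioned ADMM converge to a solution of a finite-dimensional convex program. For the class of solvable problems with a Lagrange multiplier, the exact condition is $\sum_k\beta_k^{-1}=\infty$. For the class of all solvable semialgebraic problems, which contains semidefinite programs with a duality gap, the exact additional condition is $\sum_k\beta_k^{-q}<\infty$ for every $q>1$. Thus $\beta_k=k$ works on this class, whereas constant and geometrically increasing penalties do not. For solvable semidefinite programs of singularity degree at most $\ell$, where $\ell\ge1$, the critical exponent of $\beta_k=k^p$, $0\le p\le1$, is $1-2^{-\ell}$. No deterministic penalty rule works on all solvable convex problems. The results also hold for the classical two-block ADMM with blocks of full column rank.

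## 1. Introduction

All spaces in this paper are finite-dimensional and Euclidean, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\|x\|_D^2=x^TDx$, and $\iota_\Omega$ is the function equal to $0$ on $\Omega$ and to $+\infty$ elsewhere. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its epigraph is. Consider the problem

$$\min\{f(\xi)\mid A_1\xi=b_1,\ A_2\xi=b_2,\ \xi\in\mathcal X\cap\mathcal Y\},\tag{1}$$

where $f:\mathcal R^n\to\mathcal R$ is convex and $\mathcal X,\mathcal Y$ are nonempty closed convex sets. Linear, convex quadratic, second-order cone, and semidefinite programs are semialgebraic instances of (1).

We work with the more general model

$$F^*=\inf\{F(x)\mid Ax=b\},\tag{2}$$

where $F$ is closed, proper, and convex. It is *feasible* if $\mathcal C=\{x\in\operatorname{dom}F\mid Ax=b\}$ is nonempty, and *solvable* if the infimum is attained on $\mathcal C$. A *multiplier* is a vector $\mu$ with $F(x)-\langle\mu,Ax-b\rangle\ge F^*$ for all $x$. Following Liang and Bai [1], problem (1) is put in the form (2) by taking $x=(x_1,x_2)$ and

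$$F(x)=f(x_1)+f(x_2)+\iota_{\mathcal X\times\mathcal Y}(x),\qquad Ax-b=\begin{pmatrix}P_1^{1/2}(A_1x_1-b_1)\\P_2^{1/2}(A_2x_2-b_2)\\x_1-x_2\end{pmatrix},\tag{3}$$

where $P_1,P_2$ are symmetric positive-definite (SPD) preconditioners. The augmented Lagrangian of (2) is

$$\mathcal L_\beta(x,\lambda)=F(x)-\langle\lambda,Ax-b\rangle+\frac\beta2\|Ax-b\|^2.\tag{4}$$

Given an SPD matrix $D$ and penalties $0<\beta_1\le\beta_2\le\cdots$, our first scheme is

$$\begin{aligned}x^k&=\arg\min_x\ \mathcal L_{\beta_k}(x,\lambda^{k-1})+\frac{\beta_k}2\|x-x^{k-1}\|_D^2,\\ \lambda^k&=\lambda^{k-1}-\beta_k(Ax^k-b).\end{aligned}\tag{5}$$

For (3) we take $D=\begin{bmatrix}\sigma_1I&I\\I&\sigma_2I\end{bmatrix}$ with $\sigma_1,\sigma_2>1$. The terms coupling $x_1$ and $x_2$ then cancel, and (5) is the preconditioned alternating direction method of multipliers (P-ADMM) of [1], up to a rescaling of $\lambda$.

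Our second scheme is the classical ADMM [2]. It applies when $F(x)=F_1(x_1)+F_2(x_2)$ and $A=[E_1,E_2]$, where we assume that $E_1,E_2$ have full column rank, as they do in (3):

$$\begin{aligned}x_1^k&=\arg\min_{x_1}\mathcal L_{\beta_k}((x_1,x_2^{k-1}),\lambda^{k-1}),\\ x_2^k&=\arg\min_{x_2}\mathcal L_{\beta_k}((x_1^k,x_2),\lambda^{k-1}),\\ \lambda^k&=\lambda^{k-1}-\beta_k(Ax^k-b).\end{aligned}\tag{6}$$

Two features of [1] motivate this work. Its convergence theorem is stated for every solvable problem, although the proof uses a multiplier, which need not exist. Also, its analysis keeps the penalty constant, while its Remark 8 and its experiments let the penalty grow geometrically. We ask whether a suitable growth of the penalty makes solvability alone sufficient. For the proximal point method, which handles all constraints at once, solvability and nonsummable step sizes are enough [3, 4].

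For the ADMM, He et al. [5] allowed summable relative changes of the penalty, which keep it bounded. Lin et al. [6, 7] allowed unbounded penalties and obtained the condition $\sum_k\beta_k^{-1}=\infty$ for objectives with bounded subgradients, an assumption that excludes the indicator function in (3). Growing penalties also occur in accelerated variants [8, 9], which modify the iteration and assume a saddle point.

For problems without a multiplier, Ryu et al. [10] obtained asymptotic feasibility and optimality results under strong duality, and Liu et al. [11] used Douglas–Rachford splitting to detect several pathologies of conic programs. The standard remedy for a duality gap is to reformulate the problem by facial reduction [12]. Balancing step sizes against penalties through a summability condition is familiar from prox-penalization methods [13]. We know of no earlier theorem giving convergence of the unmodified ADMM on all solvable semidefinite programs.

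Our results are expressed through the conditions

$$\sum_{k\ge1}\beta_k^{-1}=\infty,\tag{7}$$

$$\sum_{k\ge1}\beta_k^{-q}<\infty\quad\text{for every }q>1.\tag{8}$$

The first contribution is that (7) and (8) make the primal iterates of both schemes converge to a solution of every solvable semialgebraic problem (2). No constraint qualification, strong duality, or boundedness of the solution set is assumed. For feasible semialgebraic instances of (1), the objective values tend to the true infimum even when it is not attained.

The second contribution is sharpness. Conditions (7) and (8) are necessary for the solvable semialgebraic class, and (7) alone is necessary and sufficient for the class of solvable problems with a multiplier. We also find the critical growth exponent for each positive singularity degree of a semidefinite program. Finally, we prove that no deterministic method accessing $\mathcal X$ only through projections converges on all solvable instances of (1).

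Section 2 proves the convergence results. Section 3 gives the examples that establish sharpness, and Section 4 concludes.

## 2. Convergence Analysis

Throughout, $\{(x^k,\lambda^k)\}$ is generated by (5) or (6) from an arbitrary starting point, with positive nondecreasing penalties. The letters $C,c$ denote positive constants that may change from line to line and do not depend on iteration indices. Put

$$\eta_k=\frac1{\beta_k},\qquad t_k=1+\sum_{j=1}^k\eta_j,\qquad\theta=\limsup_{k\to\infty}\frac{\log t_k}{\log k}\in[0,1].\tag{9}$$

Condition (7) says that $t_k\to\infty$. Monotonicity gives $\eta_k\le t_k/k$, so $\theta=0$ implies (8). Conversely, (8) and Hölder's inequality give $t_k=\mathcal O(k^{1-1/q})$ for every $q>1$. Hence (8) is equivalent to $\theta=0$.

Let $B=D^{1/2}$ for (5) and $B=[0,E_2]$ for (6), and define

$$r^k=Ax^k-b,\quad d^k=B(x^k-x^{k-1}),\quad u^k=\eta_k\lambda^k,\quad\Delta_k=\big(\|r^k\|^2+\|d^k\|^2\big)^{1/2}.\tag{10}$$

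In both cases $\ker A\cap\ker B=\{0\}$, so

$$\|x\|\le C(\|Ax\|+\|Bx\|)\quad\text{for all }x.\tag{11}$$

The first lemma lets us treat the two schemes together. For the ADMM with a constant penalty, its second assertion is due to He and Yuan [14].

**Lemma 1.** *For $k\ge2$, $z\in\operatorname{dom}F$, and $\rho=Az-b$, we have*

$$\eta_k\big(F(x^k)-F(z)\big)\le\langle u^k,r^k-\rho\rangle-\langle d^k,B(x^k-z)\rangle+\Delta_k\|\rho\|,\tag{12}$$

*and $\Delta_k\le\Delta_{k-1}$.*

*Proof.* Let $\gamma=\beta_{k-1}/\beta_k\le1$. The optimality condition of (5) is
$$A^T\lambda^k-\beta_kB^Td^k\in\partial F(x^k).$$
The subgradient inequality gives (12), even without its last term. Monotonicity of $\partial F$ at $x^k$ and $x^{k-1}$ gives
$$\Delta_k^2\le\langle r^k,r^{k-1}\rangle+\gamma\langle d^k,d^{k-1}\rangle\le\Delta_k\Delta_{k-1}.$$

The optimality conditions of (6) are
$$E_1^T(\lambda^k+\beta_kd^k)\in\partial F_1(x_1^k),\qquad E_2^T\lambda^k\in\partial F_2(x_2^k).$$
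Monotonicity of $\partial F_2$ yields $\langle r^k,d^k\rangle\le0$. The two subgradient inequalities yield
$$\eta_k\big(F(x^k)-F(z)\big)\le\langle u^k,r^k-\rho\rangle+\langle d^k,E_1(x_1^k-z_1)\rangle.$$
Substituting $E_1(x_1^k-z_1)=r^k-\rho-B(x^k-z)$ proves (12).

With $w=r^k-d^k$, monotonicity of $\partial F_1$ reads $\langle w+\gamma d^{k-1},w-r^{k-1}\rangle\le0$. Thus $w$ lies in the ball with diameter $[-\gamma d^{k-1},r^{k-1}]$. Using $\langle r^k,d^k\rangle\le0$ again, we obtain
$$\Delta_k\le\|w\|\le\tfrac12\|r^{k-1}-\gamma d^{k-1}\|+\tfrac12\|r^{k-1}+\gamma d^{k-1}\|\le\Delta_{k-1}.\qquad\square$$

Rearranging (12) gives, for $z\in\operatorname{dom}F$ and $k\ge2$,

$$\langle u^k,Az-b\rangle\le\eta_k\big(F(z)-F(x^k)\big)+\Delta_k\big(\|u^k\|+\|B(x^k-z)\|+\|Az-b\|\big).\tag{13}$$

As in [6, 7], we measure progress by the scaled distance

$$V_k(z,\mu)=\|B(x^k-z)\|^2+\eta_k^2\|\lambda^k-\mu\|^2.\tag{14}$$

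**Lemma 2.** *For $z\in\operatorname{dom}F$, any vector $\mu$, and $1\le K\le N$, we have*

$$\begin{aligned}V_N(z,\mu)&+\sum_{k=K+1}^N\Big[\Delta_k^2+2\eta_k\big(F(x^k)-F(z)-\langle\mu,r^k\rangle\big)\Big]\\&\le V_K(z,\mu)+2\|Az-b\|\sum_{k=K+1}^N\big(\|u^k\|+\Delta_k\big).\end{aligned}\tag{15}$$

*If (2) is feasible, then*

$$\|x^k\|+\|u^k\|\le Ct_k,\qquad\Delta_k\le Ct_k/\sqrt k.\tag{16}$$

*Proof.* Since $r^k=\eta_k(\lambda^{k-1}-\lambda^k)$, we have the identities
$$\begin{aligned}2\langle u^k-\eta_k\mu,r^k\rangle&=\eta_k^2\big(\|\lambda^{k-1}-\mu\|^2-\|\lambda^k-\mu\|^2\big)-\|r^k\|^2,\\-2\langle d^k,B(x^k-z)\rangle&=\|B(x^{k-1}-z)\|^2-\|B(x^k-z)\|^2-\|d^k\|^2.\end{aligned}$$
Insert them into (12), use $\eta_k\le\eta_{k-1}$, and sum over $k$. This proves (15).

Now fix $z\in\mathcal C$ and put $W_k=1+V_k(z,0)+\sum_{j=1}^k\Delta_j^2$. By (11), $\|x^k-z\|\le C\sqrt{W_k}$. Since $F$ has an affine minorant, $F(z)-F(x^k)\le C\sqrt{W_k}$. One step of (15) therefore gives $W_k-W_{k-1}\le C\eta_k\sqrt{W_k}$, and hence
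$$\sqrt{W_k}-\sqrt{W_{k-1}}\le C\eta_k.$$
It follows that $\sqrt{W_k}\le Ct_k$. Lemma 1 gives $k\Delta_k^2\le W_k$, which completes (16). $\square$

The next lemma replaces the usual contraction toward a saddle point. When the penalty is unbounded, a cluster point of $\{u^k\}$ is a normal to $A(\operatorname{dom}F)$ at $b$. Any positive multiple of it can then be added to $\mu$ in (15) at no cost.

**Lemma 3.** *Let (2) be solvable and let (7) hold. Suppose that there are a vector $\mu$ and nonnegative numbers $\varepsilon_K\to0$ such that*

$$\sum_{k=K+1}^N\eta_k\big(F^*-F(x^k)+\langle\mu,r^k\rangle\big)\le\varepsilon_K\quad\text{for all }1\le K<N.\tag{17}$$

*Then $\{x^k\}$ converges to a solution of (2).*

*Proof.* Put $g_k=F(x^k)-F^*-\langle\mu,r^k\rangle$, and apply (15) with $K=1$ and a solution $z$. By (17), $V_N(z,\mu)$ is bounded and $\sum_k\Delta_k^2<\infty$. Hence $\{x^k\}$ and $\{u^k\}$ are bounded, and $\Delta_k\to0$. The partial sums of $\sum_k\eta_kg_k$ are bounded above by (15), so (7) gives $\liminf_kg_k\le0$.

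Choose an infinite index set $\mathcal K$ along which $x^k\to\bar x$, $u^k\to v$, and $\limsup g_k\le0$. Since $r^k\to0$ and $F$ is closed, $\bar x$ is a solution and $F(x^k)\to F^*$ along $\mathcal K$. Let $\eta=\lim_k\eta_k$. Passing to the limit in (13), we get
$$\langle v,Az-b\rangle\le\eta\big(F(z)-F^*\big)\quad\text{for all }z\in\operatorname{dom}F.$$

If $\eta>0$, put $\mu_K=v/\eta$, so that $F(x^k)-F^*-\langle\mu_K,r^k\rangle\ge0$. If $\eta=0$, put $\mu_K=\mu+\beta_Kv$. Then $\langle v,r^k\rangle\le0$, so that $F(x^k)-F^*-\langle\mu_K,r^k\rangle\ge g_k$. In either case, (15) gives
$$\sup_{N\ge K}\|B(x^N-\bar x)\|^2\le\|B(x^K-\bar x)\|^2+\|u^K-\eta_K\mu_K\|^2+2\varepsilon_K.$$
The right side tends to zero along $\mathcal K$. Thus $B(x^N-\bar x)\to0$. Also $A(x^N-\bar x)=r^N\to0$, and (11) finishes the proof. $\square$

**Theorem 4.** *If (2) is solvable and has a multiplier, and (7) holds, then $\{x^k\}$ converges to a solution.*

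*Proof.* A multiplier $\mu$ satisfies (17) with $\varepsilon_K=0$. $\square$

Without a multiplier, nearly feasible points can have values far below $F^*$. The following form of the Łojasiewicz inequality controls how far from the origin such points must lie. We use two standard facts [15, Chapter 2]. Sets defined from semialgebraic data by first-order formulas are semialgebraic. A real-valued semialgebraic function of one variable is bounded near $+\infty$ by a power of that variable.

**Lemma 5.** *Let $\phi:\mathcal R^m\to[0,+\infty]$ be lower semicontinuous and $\psi:\mathcal R^m\to[-\infty,+\infty)$ be upper semicontinuous. Assume that both are semialgebraic and that $\psi\le0$ wherever $\phi=0$. Then there is $M>0$ such that, for all large $R$,*

$$\|w\|\le R,\quad\phi(w)\le R^{-M}\quad\Longrightarrow\quad\psi(w)<1/R.\tag{18}$$

*Proof.* For $R\ge1$ define

$$\omega(R)=\min\big\{1,\ \inf\{\phi(w)\mid\|w\|\le R,\ \psi(w)\ge1/R\}\big\}.\tag{19}$$

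The infimum is over a compact, possibly empty, set on which $\phi$ is positive. Hence $\omega(R)>0$. The function $1/\omega$ is semialgebraic, so $1/\omega(R)<R^M$ for some $M>0$ and all large $R$. $\square$

Call a sequence *moderate* if it is $\mathcal O(k^\varepsilon)$ for every $\varepsilon>0$, and *small* if it is $\mathcal O(k^{-\delta})$ for some $\delta>0$. Under (8), $\{t_k\}$ is moderate, and the following rules hold.

(R1) The product of a moderate sequence and a small sequence is small.

(R2) If $\{a_k\}$ is small, then $\sum_{k>K}\eta_k|a_k|$ is finite and small as a sequence in $K$.

(R3) In Lemma 5, if $\{w^k\}$ is moderate and $\{\phi(w^k)\}$ is small, then $\{\max(\psi(w^k),0)\}$ is small.

Rule (R2) follows from $\eta_k\le t_k/k$. For (R3), if $\phi(w^k)=\mathcal O(k^{-\delta})$, take $R=k^{\delta/(2M)}$ in (18).

**Theorem 6.** *If $F$ is semialgebraic, (2) is solvable, and (7) and (8) hold, then $\{x^k\}$ converges to a solution. In particular, this is true for $\beta_k=\beta k$ with any $\beta>0$.*

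*Proof.* By (16), $\{x^k\}$ is moderate and $\{r^k\}$ is small. Apply (R3) with $\phi(x)=\|Ax-b\|$ and $\psi=F^*-F$. It shows that $\max(F^*-F(x^k),0)$ is small. By (R2), condition (17) holds with $\mu=0$, and Lemma 3 applies. $\square$

The same run also reveals what happens when there is no solution. The next theorem covers every semialgebraic instance of (3). Its estimate (20) is an analogue of Güler's bound for the proximal point method [4].

**Theorem 7.** *Let $F=h+\iota_\Omega$, where $h$ is real-valued, convex, and semialgebraic, and $\Omega$ is nonempty, closed, convex, and semialgebraic. Under (7) and (8), the following assertions hold.*

(a) *Problem (2) is feasible if and only if $\|x^k\|+\|u^k\|=\mathcal O(t_k)$.*

(b) *If (2) is feasible, then $\operatorname{dist}(x^k,\mathcal C)=\mathcal O(k^{-\delta})$ for some $\delta>0$, and $F(x^k)\to F^*\in[-\infty,+\infty)$. Moreover, with $C$ independent of $z$,*

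$$F(x^k)-F(z)\le\frac{C(1+\|z\|^2)}{t_k}\quad\text{for all }z\in\mathcal C,\ k\ge2.\tag{20}$$

(c) *If (2) is feasible but not solvable, then $\|x^k\|\to\infty$.*

*Proof.* (a) One direction is (16). Conversely, assume the bound, and let $\hat x^N=N^{-1}\sum_{k=1}^Nx^k\in\Omega$. Summation by parts gives
$$N(A\hat x^N-b)=\eta_1\lambda^0-u^N-\sum_{k=1}^{N-1}\Big(1-\frac{\beta_k}{\beta_{k+1}}\Big)u^k.$$
The right side has norm at most $Ct_N(1+\log(\beta_N/\beta_1))$. By (7), $\beta_N\le N^2$ for infinitely many $N$. Thus $\|A\hat x^N-b\|\le N^{-1/2}$ infinitely often, while $\{\hat x^N\}$ is moderate. If (2) were infeasible, Lemma 5 would apply to $\phi(x)=\|Ax-b\|+\iota_\Omega(x)$ and $\psi=1$. Taking $R=N^{1/(2M)}$ would contradict (18).

(b) Let $z^k$ be the projection of $x^k$ onto $\mathcal C$, and put $a_k=h(z^k)$. Rule (R3), with the same $\phi$ and $\psi=\operatorname{dist}(\cdot,\mathcal C)$, shows that $x^k-z^k$ is small. The least Lipschitz constant of $h$ on the ball of radius $R$ is finite and semialgebraic in $R$, hence polynomially bounded. By (R1), $F(x^k)-a_k$ is small.

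Next consider
$$\mathcal N=\{v\mid\langle v,Az-b\rangle\le0\ \text{ for all }z\in\Omega\},\qquad\phi_1(v)=\max_{z\in\Omega,\ \|z-z^1\|\le1}\langle v,Az-b\rangle.$$
The function $\phi_1$ is continuous and semialgebraic. Since $Az^1=b$ and $\Omega$ is convex, $\phi_1$ is nonnegative with zero set $\mathcal N$. By (13) and (16), $\phi_1(u^k)$ is small. Rule (R3) gives points $v^k\in\mathcal N$ for which $u^k-v^k$ is small.

Apply (15) with $z=z^K$ and $\mu=\beta_Kv^K$. Then $V_K(z,\mu)$ is small in $K$, and $-\langle\mu,r^k\rangle\ge0$. Replace $x^N$ by $z^N$ and $F(x^k)$ by $a_k$, using (R2). Since $A(z^N-z^K)=0$, inequality (11) yields, for some $\delta>0$,

$$c\|z^N-z^K\|^2+\sum_{k=K+1}^N\eta_k(a_k-a_K)\le CK^{-\delta}\quad\text{for all }N\ge K\ge1.\tag{21}$$

Given $J\le N$, choose $K\in\{J,\dots,N\}$ minimizing $a_K$. The sum in (21) is nonnegative, so $\|z^N-z^K\|\le CK^{-\delta/2}$. Both points lie in a ball of radius $Ct_K$ about the origin, where the Lipschitz constant of $h$ is moderate in $K$. Consequently,
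$$a_N\le a_K+CK^{-\delta/3}\le a_J+CJ^{-\delta/3}.$$
Multiply by $\eta_J$ and sum over $J=2,\dots,N$. For any $z\in\mathcal C$, (R2) and (15) give
$$(t_N-t_1)\big(a_N-F(z)\big)\le\sum_{J=2}^N\eta_J\big(F(x^J)-F(z)\big)+C\le\tfrac12V_1(z,0)+C.$$
Since $t_N|F(x^N)-a_N|$ is bounded, (20) follows. Hence $\limsup_kF(x^k)\le F^*$. Together with $a_k\ge F^*$, this proves $F(x^k)\to F^*$.

(c) By (b), a cluster point of $\{x^k\}$ would be a solution. $\square$

For semidefinite programs, the required growth can be made explicit. By a *semidefinite program* (SDP) we mean problem (1), written as (3), in which $f$ is linear, $\mathcal X$ is the cone of positive semidefinite matrices, $\mathcal Y$ is an affine subspace, and the other equalities are absent.

A feasible SDP has *singularity degree at most $\ell$* [16] if there are linear forms $L_1,\dots,L_\ell$ vanishing on $\mathcal Y$ with the following property. For $\mathcal F_0=\mathcal X$ and $\mathcal F_i=\mathcal F_{i-1}\cap\ker L_i$, each $L_i$ is nonnegative on $\mathcal F_{i-1}$, and $\mathcal Y$ meets the relative interior of $\mathcal F_\ell$. For $\ell\ge1$ put
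$$\alpha=2^{-\ell},\quad R_N=1+\max_{1\le k\le N}\|x^k\|,\quad U_N=1+\max_{1\le k\le N}\|u^k\|,\quad S_N=1+\sum_{k=1}^N\eta_kk^{-\alpha}.$$

**Lemma 8.** *For a solvable SDP of singularity degree at most $\ell$, and $1\le K<N$, we have*

$$\sum_{k=K+1}^N\eta_k\big(F^*-F(x^k)\big)\le CU_N^\alpha R_N^{1-\alpha}\sum_{K/2<k\le N}\eta_kk^{-\alpha},\tag{22}$$

$$(U_N+R_N)^2\le CU_N^\alpha R_N^{1-\alpha}S_N.\tag{23}$$

*Proof.* We first follow Sturm's argument [16], keeping track of the size of the point, to show that

$$F^*-F(x)\le C\|Ax-b\|^\alpha(1+\|x\|)^{1-\alpha}\quad\text{for all }x\in\mathcal X\times\mathcal Y.\tag{24}$$

Put $R=1+\|x\|$ and $\rho_i=\|x_1-x_2\|+\operatorname{dist}(x_1,\mathcal F_i)\le CR$. Let $Z$ be the projection of $x_1$ onto $\mathcal F_{i-1}$. Then $\|Z\|\le R$ and $L_i(Z)=L_i(Z-x_2)\le C\rho_{i-1}$.

In a suitable orthonormal basis, $\mathcal F_{i-1}$ consists of the positive semidefinite matrices supported on a leading block. On this block, $L_i$ is represented by $\operatorname{Diag}(0,\Lambda)$ with $\Lambda$ SPD or empty. In the corresponding partition,
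$$\|Z_{22}\|\le C\rho_{i-1},\qquad\|Z_{12}\|^2\le C\|Z_{11}\|\|Z_{22}\|\le CR\rho_{i-1}.$$
Keeping only $Z_{11}$ gives a point of $\mathcal F_i$, so $\rho_i\le C\sqrt{R\rho_{i-1}}$. By induction, $\rho_\ell\le C\rho_0^\alpha R^{1-\alpha}$.

The problem of minimizing $f$ on $\mathcal F_\ell\cap\mathcal Y=\mathcal X\cap\mathcal Y$ satisfies the relative interior condition, so it has a multiplier [17, Theorem 28.2]. Thus $f(Z)\ge F^*/2-C\operatorname{dist}(Z,\mathcal Y)$ on $\mathcal F_\ell$. Applying this to the projection of $x_1$ onto $\mathcal F_\ell$ gives $F^*-F(x)\le C\rho_\ell$, which proves (24).

Now let $1\le J<J'\le\min(2J,N)$ and $T=\sum_{k=J+1}^{J'}\eta_k\le J\eta_J$. Summation by parts gives
$$\sum_{k=J+1}^{J'}\eta_kr^k=\eta_{J+1}^2\lambda^J-\eta_{J'}^2\lambda^{J'}-\sum_{k=J+1}^{J'-1}(\eta_k^2-\eta_{k+1}^2)\lambda^k.$$
Since $\|\lambda^k\|\le U_N/\eta_k$ and $\eta_k^2-\eta_{k+1}^2\le2\eta_k(\eta_k-\eta_{k+1})$, this vector has norm at most $3\eta_JU_N$. Jensen's inequality and (24), applied to $T^{-1}\sum_{k=J+1}^{J'}\eta_kx^k$, now give
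$$\sum_{k=J+1}^{J'}\eta_k\big(F^*-F(x^k)\big)\le CT^{1-\alpha}(\eta_JU_N)^\alpha R_N^{1-\alpha}\le C\eta_JJ^{1-\alpha}U_N^\alpha R_N^{1-\alpha}.$$
Moreover, $\eta_JJ^{1-\alpha}\le2\sum_{J/2<k\le J}\eta_kk^{-\alpha}$. Summing over $J=K,2K,4K,\dots$ below $N$ proves (22).

Finally, for a solution $z$, (15) and (22) give $V_k(z,0)\le CU_N^\alpha R_N^{1-\alpha}S_N$ for all $k\le N$. Together with (11) and $\|r^k\|\le\Delta_1$, this proves (23). $\square$

**Theorem 9.** *Consider a solvable SDP of singularity degree at most $\ell$, where $\ell\ge1$. If (7) holds and $\theta<2^{-\ell}$, then $\{x^k\}$ converges to a solution. In particular, this is true for $\beta_k=\beta k^p$ with $\beta>0$ and $1-2^{-\ell}<p\le1$.*

*Proof.* Since $\eta_k\le t_k/k$ and $\theta<\alpha$, the series $\sum_k\eta_kk^{-\alpha}$ converges. By (23), $U_N+R_N\le CS_N$ is bounded. Then (22) gives (17) with $\mu=0$, and Lemma 3 applies. $\square$

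**Remark 10.** Each individual solvable problem (2), semialgebraic or not, admits a successful penalty sequence. For $\phi(x)=\|Ax-b\|$ and $\psi=F^*-F$, the function $\omega$ in (19) is positive and nonincreasing. Take $\beta_k=n_j$ on consecutive blocks of $n_j$ iterations, so that $t_k$ grows by one in each block. If the integers $n_j$ increase fast enough, then $t_k^2/\sqrt k<\omega(t_k^2)$ for large $k$. By (16), eventually $F^*-F(x^k)<t_k^{-2}$. Since $\sum_k\eta_kt_k^{-2}<\infty$, Lemma 3 applies. Theorem 13 below shows that the sequence must depend on the problem.

## 3. Examples and Sharpness

All examples in this section have the form (1) without the equalities $A_i\xi=b_i$. They apply, through (3), to both the P-ADMM and the classical ADMM.

**Example 11.** Suppose that (7) fails. Take $f(\xi)=\xi$ and $\mathcal X=\mathcal Y=\mathcal R$, with any starting point. By (16), $\|x^k\|\le a$ for some $a$ and all $k$. Replacing both sets by $[-a-1,+\infty)$ does not change the iterates. The resulting linear program has a multiplier and the unique solution $\xi=-a-1$, which the iterates never approach. In particular, every rule $\beta_{k+1}=\tau\beta_k$ with $\tau>1$ fails on a linear program in one variable.

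**Example 12.** Let $\ell\ge1$ and suppose that $\theta>\alpha=2^{-\ell}$. For symmetric matrices $Z=(Z_{ij})_{0\le i,j\le\ell}$, consider the following SDP, whose constraints are of the type used in [16]:

$$\min\{-Z_{01}\mid Z\succeq0,\ Z_{\ell\ell}=0,\ Z_{jj}=Z_{0,j+1}\ (1\le j<\ell)\}.\tag{25}$$

The forms $Z_{\ell\ell},\ Z_{\ell-1,\ell-1}-Z_{0\ell},\ \dots,\ Z_{11}-Z_{02}$ successively force rows $\ell,\ell-1,\dots,1$ to vanish. The remaining face is the ray on which only $Z_{00}$ can be nonzero, and it equals the feasible set. Thus (25) has singularity degree at most $\ell$, every feasible point is optimal, and $F^*=0$.

We claim that *$\{x^k\}$ is unbounded from every starting point*. Suppose that it is bounded, and put $\Gamma=S_N^{1/(2-\alpha)}\ge1$. Lemma 8 gives

$$U_N\le C\Gamma,\qquad-\sum_{k=2}^N\eta_kF(x^k)\le C\Gamma^2.\tag{26}$$

Let $\varepsilon=N^{-\alpha}$, $w_0=1$, and $w_j=\varepsilon^{2^{j-1}}$ for $1\le j\le\ell$. Put $z_1=\Gamma ww^T\in\mathcal X$. Replacing its last diagonal entry by zero gives a matrix $z_2\in\mathcal Y$. For $z=(z_1,z_2)$,

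$$\|z\|\le C\Gamma,\qquad\|Az-b\|=\Gamma/N,\qquad F(z)=-2\Gamma N^{-\alpha}.\tag{27}$$

Insert (26) and (27) into (15) with $K=1$ and $\mu=0$. Using $\Delta_k\le\Delta_1$, we obtain
$$4(t_N-t_1)\Gamma N^{-\alpha}\le C\Gamma^2,\qquad\text{so that}\qquad t_N\le CN^\alpha S_N^{1/(2-\alpha)}.$$
Since $\eta_k\le t_k/k$ and $\theta>\alpha$, we have $S_N\le N^{\theta-\alpha+o(1)}$. Therefore
$$\theta\le\alpha+\frac{\theta-\alpha}{2-\alpha}<\theta,$$
a contradiction that proves the claim.

Hence the exponent in Theorem 9 is sharp: $\beta_k=\beta k^p$ fails on (25) whenever $0\le p<1-2^{-\ell}$. Taking $\ell=1$ and $p=0$ shows that the conclusion of [1, Theorem 5] can fail for a solvable SDP of order two.

Note also that (27) holds for arbitrary $\Gamma>0$. For any $\mu$, choosing $N$ large and then letting $\Gamma\to\infty$ gives $\inf_z\{F(z)-\langle\mu,Az-b\rangle\}=-\infty$. Thus (25) has an infinite duality gap, and yet Theorem 6 applies to it.

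We next show that no rule, even an adaptive one, handles all solvable convex problems. A *deterministic projection method* selects a point $q^k$ at step $k$, receives its projection $p^k$ onto $\mathcal X$, and outputs a point $y^k$. The selections and outputs are arbitrary functions of the answers received so far. The proof uses a resisting oracle in the sense of Nemirovski and Yudin [18].

**Theorem 13.** *In $\mathcal R^4$, let $f(\xi)=\xi_1$ and $\mathcal Y=\{\xi\mid\xi_2=0\}$. For every deterministic projection method, there is a compact convex set $\mathcal X$ meeting $\mathcal Y$ such that $\{y^k\}$ does not converge to a minimizer of $f$ on $\mathcal X\cap\mathcal Y$.*

*Proof.* For $0<\delta\le1$, $s\in\{-1,1\}$, and $a\in\mathcal R$, define the triangle
$$T(\delta,s,a)=\operatorname{conv}\{(0,0,-1,a),\ (0,0,1,a),\ (-\delta,0,s,a)\},$$
and call its last vertex the apex. Let $\mathcal B_\varepsilon$ be the closed ball with center $(0,\varepsilon,0,0)$ and radius $\varepsilon$. After $k$ answers, put
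$$O_k=\{\xi\in[-2,2]^4\mid\langle q^j-p^j,\xi-p^j\rangle\le0\ \text{ for }j\le k\}.$$
We construct the answers and triangles $T_k$ so that

$$T_k\subset\operatorname{int}O_k,\qquad p^j\in O_k\ \text{ and }\ p_2^j>0\quad(j\le k).\tag{28}$$

The construction proceeds in stages, and $\delta,s$ are fixed within a stage. The first stage starts with $T_0=T(1,1,0)$. Write $T^\circ$ for the triangle with which the current stage started.

*Answering a query.* Given $q^k$, translate $T_{k-1}$ slightly along the fourth axis to a triangle $T_k=T(\delta,s,a)$ with $a\ne q_4^k$. Choose the translation and $\varepsilon>0$ so small that $T_k+\mathcal B_\varepsilon$ lies in $\operatorname{int}O_{k-1}$ and in the open $\delta/8$-neighborhood of $T^\circ$. This is possible because $T_{k-1}$ lies in both open sets. Let $p^k$ be the projection of $q^k$ onto
$$X_k=\operatorname{conv}\big(\{p^1,\dots,p^{k-1}\}\cup(T_k+\mathcal B_\varepsilon)\big).$$
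Then $X_k\subset O_k\cap\{\xi_2\ge0\}$ and $X_k\cap\mathcal Y=T_k$. Because $X_k$ contains a tangent ball at each point of $T_k$, every outer normal there is a nonnegative multiple of $(0,-1,0,0)$.

If $p_2^k=0$, then $p^k\in T_k$ and $q^k-p^k$ is such a normal. This gives $q_4^k=a$, which was excluded. Hence $p_2^k>0$. If $q^k\ne p^k$ and the new inequality were tight at a point of $T_k$, then $q^k-p^k$ would again be such a normal, and tightness would give $p_2^k=0$. If $q^k=p^k$, the new inequality is vacuous. This proves (28).

*Changing the stage.* If the output satisfies $sy_3^k>1/2$, replace $T_k$ by $T(\delta',-s,a)$ and start a new stage. For small enough $\delta'>0$, the new triangle lies in $\operatorname{int}O_k$, because its base does.

*The final set.* Let $v$ be a cluster point of the apexes, and let $\mathcal X$ be the closed convex hull of $\{v,p^1,p^2,\dots\}$. Then $\mathcal X\subset O_k$ and $p^k\in\mathcal X$ for all $k$, so each $p^k$ is the projection of $q^k$ onto $\mathcal X$. Moreover, $\mathcal X$ is compact and $v\in\mathcal X\cap\mathcal Y$.

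If there are infinitely many stages, then $y_3^k>1/2$ and $y_3^k<-1/2$ each occur infinitely often, and $\{y^k\}$ diverges.

Otherwise, let $\delta,s,T^\circ$ belong to the last stage, so that $sy_3^k\le1/2$ for all large $k$. Let $Q$ be the part of the closed $\delta/8$-neighborhood of $T^\circ$ on which $\xi_2\ge0$. The set $\mathcal X$ lies in the convex hull of $Q$ and the finitely many answers preceding the last stage. These answers have positive second coordinates, so $\mathcal X\cap\mathcal Y\subset Q$.

Any minimizer $\xi$ satisfies $\xi_1\le v_1=-\delta$. Its nearest point in $T^\circ$ therefore has first coordinate at most $-7\delta/8$, and so has weight at least $7/8$ on the apex. It follows that $s\xi_3\ge3/4-\delta/8\ge5/8$. Hence $\{y^k\}$ does not converge to a minimizer. $\square$

The results can now be collected into an exact description. Fix the P-ADMM or the classical ADMM. Call a penalty sequence *valid* for a class of problems if $\{x^k\}$ converges to a solution for every problem in the class and every starting point.

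**Theorem 14.** *For a positive nondecreasing sequence $\{\beta_k\}$ and problems (1), written as (3), the following assertions hold.*

(a) *The sequence is valid for the solvable problems with a multiplier if and only if (7) holds.*

(b) *It is valid for the solvable semialgebraic problems if and only if (7) and (8) hold. The same conditions characterize validity for the solvable SDPs.*

(c) *It is never valid for the class of all solvable problems.*

*Proof.* Assertion (a) follows from Theorem 4 and Example 11. In (b), sufficiency is Theorem 6. Example 11 becomes an SDP of order one after a translation, so (7) is necessary. If (8) fails, then $\theta>2^{-\ell}$ for some $\ell$, and Example 12 applies.

For (c), take $f$ and $\mathcal Y$ from Theorem 13 and fix a starting point. In either scheme, the $x_1$-subproblem is one projection onto $\mathcal X$, and no other step involves $\mathcal X$. With $y^k=x_1^k$, the scheme is a deterministic projection method, so Theorem 13 applies. $\square$

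## 4. Conclusion

A growing penalty can take the place of a constraint qualification in the ADMM. With $\beta_k=\beta k$, the primal iterates of the P-ADMM converge to a solution on every solvable semialgebraic convex program, whatever its duality gap. The same holds for the classical ADMM with blocks of full column rank. Among nondecreasing penalties, conditions (7) and (8) describe exactly the sequences with this property.

These results assume exact subproblem solutions and make no claim about convergence of the multipliers. The tests in Theorem 7 are asymptotic, and for the linear penalty the bound (20) is only of order $1/\log k$. We have not settled the borderline case $\theta=2^{-\ell}$ of Theorem 9. It also remains open whether an adaptive rule can keep the guarantee of Theorem 6 while holding the penalty bounded whenever a multiplier exists.

## References

[1] X. Liang and J. Bai, "Preconditioned ADMM for a class of bilinear programming problems," *Mathematical Problems in Engineering*, vol. 2018, 2018.

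[2] D. Gabay and B. Mercier, "A dual algorithm for the solution of nonlinear variational problems via finite element approximation," *Computers & Mathematics with Applications*, vol. 2, pp. 17–40, 1976.

[3] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel Journal of Mathematics*, vol. 29, pp. 329–345, 1978.

[4] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

[5] B. S. He, H. Yang, and S. L. Wang, "Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities," *Journal of Optimization Theory and Applications*, vol. 106, pp. 337–356, 2000.

[6] Z. Lin, M. Chen, and Y. Ma, "The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices," arXiv:1009.5055.

[7] Z. Lin, R. Liu, and H. Li, "Linearized alternating direction method with parallel splitting and adaptive penalty for separable convex programs in machine learning," *Machine Learning*, vol. 99, pp. 287–325, 2015.

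[8] H. Li and Z. Lin, "Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis," arXiv:1608.06366.

[9] Q. Tran-Dinh and Y. Zhu, "Non-stationary first-order primal-dual algorithms with faster convergence rates," arXiv:1903.05282.

[10] E. K. Ryu, Y. Liu, and W. Yin, "Douglas–Rachford splitting and ADMM for pathological convex optimization," *Computational Optimization and Applications*, vol. 74, pp. 747–778, 2019.

[11] Y. Liu, E. K. Ryu, and W. Yin, "A new use of Douglas–Rachford splitting for identifying infeasible, unbounded, and pathological conic programs," *Mathematical Programming*, vol. 177, pp. 225–253, 2019.

[12] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *Journal of Mathematical Analysis and Applications*, vol. 83, pp. 495–530, 1981.

[13] H. Attouch, M.-O. Czarnecki, and J. Peypouquet, "Prox-penalization and splitting methods for constrained variational problems," *SIAM Journal on Optimization*, vol. 21, pp. 149–173, 2011.

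[14] B. He and X. Yuan, "On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers," *Numerische Mathematik*, vol. 130, pp. 567–577, 2015.

[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, Germany, 1998.

[16] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM Journal on Optimization*, vol. 10, pp. 1228–1248, 2000.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, USA, 1970.

[18] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, John Wiley and Sons, New York, NY, USA, 1983.
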